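\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Counting Proof for Forced Exploration in Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forced exploration algorithm (FE) of Qi, Guo and Zhu plays a multi-armed bandit greedily, except when some arm has waited longer than an input sequence $\{f(r)\}$ allows. Their main theorem bounds the expected number of pulls of a suboptimal arm for subgaussian rewards and any non-decreasing input. We give a simpler proof, based on one observation: an estimate built from $s$ samples is used in at most $\lceil f(s)\rceil$ greedy decisions. The proof needs no lower bound on the number of samples available at a given time, and no concentration inequality at a random sample size. It yields a deterministic bound on the greedy pulls that is at most the original bound on every run. Sharper bounds for constant, linear and exponential sequences follow by summing a series.
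\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and sees a random reward from that arm only. Always choosing the best empirical mean can fail, because an unlucky optimal arm may never be tried again. Forced exploration repairs this by occasionally overriding the greedy choice, and it can be run without knowing the scale of the rewards.

The idea goes back to \citet{robbins1952}. \citet{vakili2013} fix the exploration times in advance and obtain nearly logarithmic regret for light-tailed rewards. \citet{cowan2015} force an arm whenever it has fewer than $g(t)$ samples and prove almost-sure regret bounds. \citet{gupta2026} give finite-time expectation and tail bounds for that policy and an extension of it. In all these policies, a deterministic lower bound on the sample sizes at a greedy step is built into the rule.

The FE algorithm of \citet{qi2023} instead forces an arm according to the time since its last pull, so its exploration schedule depends on the rewards. Their main result, Theorem~1 of that paper, bounds the pulls of a suboptimal arm $i$ in terms of the number $h_t(i)$ of its forced pulls up to time $t$. Their proof, the only one we know of, asks how many samples are available at each time and takes a union bound over the possible answers. A separate lemma on the schedule is then used to make the bound explicit.

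\medskip
\noindent{\bfseries Contributions } We reverse the question and ask how long each sample size stays in use. The answer can be read directly from the rule that defines FE. Together with the Chernoff bound for a fixed number of samples, it proves the theorem with the same hypotheses and constants. The argument allows for the randomness of $h_t(i)$, which the original proof treats as a constant (Remarks~\ref{rem:reading} and~\ref{rem:compare}). It also improves the explicit bounds, as Table~\ref{tab} shows. We do not treat the sliding-window variant of FE.

Splitting time at the successive pulls of an arm is a known device. We take it from the analyses of Thompson Sampling by \citet{agrawal2012} and \citet{kaufmann2012}. There, estimating the waiting times is a main difficulty; for FE it takes two sentences. From \citet{qi2023} we keep the comparison with the midpoint of the two means and the final geometric series.

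\begin{table}[ht]
\centering
\caption{Upper bounds on the expected pulls of a suboptimal arm $i$, with $m=8\sigma^2/\Delta(i)^2$. The last row assumes $\log T\ge\max\{2,2m\}$.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
$f(r)$ & \citet{qi2023} & This paper\\ \hline
$\sqrt T$ & $\sqrt T(1+2m^2e^{2/m})+1$ & $\sqrt T+2m\lceil\sqrt T\rceil$\\ \hline
$r$ & $\sqrt{2T}+K^2+6m^3e^{3/m}$ & $\sqrt{2T}+2m^2$\\ \hline
$e^{r/\log T}$ & $O(me^{1/m}(\log T)^2)$ & $(\log T)^2+8m$\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation}

There are $K$ arms and $T$ time steps. The $s$-th pull of arm $j$ returns $Y_{j,s}$, where $Y_{j,1},Y_{j,2},\dots$ are independent and identically distributed with mean $\mu(j)$. Let $\hat\mu(j,s)$ be the average of the first $s$ of them. Fix an optimal arm $i^*$ and put $\Delta(i)=\mu(i^*)-\mu(i)$. If $k_T(i)$ counts the pulls of a suboptimal arm $i$, the expected regret is
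\[
R_T=\sum_{i:\Delta(i)>0}\Delta(i)\,\mathbb E[k_T(i)].
\]

The rewards are \emph{$\sigma$-subgaussian} if $\mathbb E[e^{\lambda(Y_{j,s}-\mu(j))}]\le e^{\lambda^2\sigma^2/2}$ for all $j$ and all real $\lambda$. For a fixed $s\ge1$ and $\epsilon>0$, Markov's inequality with $\lambda=\pm\epsilon/\sigma^2$ gives the Chernoff bound, valid for each choice of sign:
\begin{equation}\label{eq:chernoff}
P\bigl(\pm(\hat\mu(j,s)-\mu(j))\ge\epsilon\bigr)\le e^{-s\epsilon^2/(2\sigma^2)}.
\end{equation}

\section{Stationary Environments}

\subsection{Forced Exploration}

Algorithm~\ref{alg} restates FE. The counter $p(j)$ is the number of steps that arm $j$ has sat out since its last pull. Time is divided into rounds $r=0,1,2,\dots$, and a round ends as soon as every arm has been pulled in it. Ties may be broken in any way. When we speak of $r$, a counter or a sample size at some step, we mean its value at the start of that step.

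\begin{algorithm}[ht]
\caption{FE \citep{qi2023}}
\label{alg}
\textbf{Input}: a sequence $0=f(0)\le f(1)\le f(2)\le\cdots$\\
\textbf{Initialization}: $r=0$, and $p(j)=0$ for every arm $j$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\IF{$p(j)<f(r)$ for every arm $j$}
\STATE \emph{Greedy step}: pull an arm with the largest empirical mean.
\ELSE
\STATE \emph{Forced step}: pull an arm with the largest counter.
\ENDIF
\STATE Set the counter of the pulled arm to $0$ and add $1$ to all other counters.
\STATE If every arm has now been pulled in round $r$, increase $r$ by $1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Let $h_t(i)$ be the number of forced pulls of arm $i$ in steps $1,\dots,t$, so that $k_T(i)-h_T(i)$ is the number of its greedy pulls. Put
\[
w(s)=\min\{T,\lceil f(s)\rceil\}.
\]
Complete proofs of the following statements are in the Appendix.

\begin{theorem}\label{thm}
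Let the rewards be $\sigma$-subgaussian and let $\{f(r)\}$ be non-decreasing. For any suboptimal arm $i$, with $m=8\sigma^2/\Delta(i)^2$,
\begin{equation}\label{eq:main}
\mathbb E[k_T(i)-h_T(i)]\;\le\;2\sum_{s\ge1}w(s)e^{-s/m}\;\le\;2me^{1/m}\sum_{t=1}^Te^{-h_t(i)/m},
\end{equation}
where the second inequality holds on every run. In particular,
\begin{equation}\label{eq:original}
\mathbb E[k_T(i)]\le\mathbb E\Bigl[h_T(i)+2me^{1/m}\sum_{t=1}^Te^{-h_t(i)/m}\Bigr].
\end{equation}
\end{theorem}

\noindent{\bfseries Proof sketch } A greedy pull of $i$ requires the estimate of $i$ or of $i^*$ to lie on the wrong side of the midpoint of their means. An estimate from $s$ samples does so with probability at most $e^{-s/m}$, and it is used in at most $w(s)$ greedy steps. This is the first inequality. The second holds because $h_t(i)\le s$ during the first $w(s)$ steps.

\medskip
The middle term of \eqref{eq:main} is explicit in $f$, so particular sequences are easy to handle. In each corollary the formula for $f(r)$ applies to $r\ge1$.

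\begin{corollary}[Constant sequence]\label{cor:const}
If $f(r)=\sqrt T$, then $\mathbb E[k_T(i)]\le\sqrt T+2m\lceil\sqrt T\rceil$.
\end{corollary}

\begin{corollary}[Linear sequence]\label{cor:lin}
If $f(r)=r$, then $\mathbb E[k_T(i)]\le\sqrt{2T}+2m^2$.
\end{corollary}

\begin{corollary}[Exponential sequence]\label{cor:exp}
If $f(r)=a^r$ with $a>1$ and $m\log a<1$, then
\[
\mathbb E[k_T(i)]\le\frac{\log(T(a-1)+1)}{\log a}+\frac{4m}{1-m\log a}.
\]
For $a=e^{1/\log T}$ and $\log T\ge\max\{2,2m\}$, this is at most $(\log T)^2+8m$.
\end{corollary}

\begin{remark}[The original statement]\label{rem:reading}
Inequality \eqref{eq:original} is Theorem~1 of \citet{qi2023}. They print it without the expectation on the right, treating $h_t(i)$ as deterministic, and in that case the two statements are identical. In general $h_t(i)$ is random. By \eqref{eq:main}, the sum may still be evaluated on any run at all, or at any lower bounds for the $h_t(i)$. Only the term $h_T(i)$ must be averaged or replaced by a deterministic upper bound. This cannot be avoided: the Appendix gives an instance where, with positive probability, the expression inside the right-hand expectation in \eqref{eq:original} is $O(\log T)$, although $\mathbb E[k_T(i)]\ge\lfloor T/4\rfloor$.
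\end{remark}

\begin{remark}[The original proof]\label{rem:compare}
At each time $t$, \citet{qi2023} take a union bound over the sample sizes $s\ge h_t(i)$, for both $i$ and $i^*$. The calculation is short, but it presupposes that $h_t(i)$ is a deterministic lower bound on both sample sizes. Besides being random, $h_t(i)$ can exceed the sample size of $i^*$. For example, with three arms $i,j,i^*$ and $f(r)=3$, the pulls $i,j,i^*,j,i$ are followed by a greedy step at which $h_6(i)=2$ and $i^*$ has one sample. Completing that route therefore takes a further analysis of the schedule. Our proof removes the union bound, and with it the need for a lower bound on sample sizes. It also makes no use of their schedule lemma (Lemma~3 there), even in the corollaries.
\end{remark}

\section{Conclusion}

The regret bound for FE follows from a limit on how long one estimate can stay in use. Multiplying this limit by the probability that the estimate is misleading, and summing over sample sizes, proves the main theorem of \citet{qi2023} in a stronger and explicit form.

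\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm}}

\noindent{\bfseries First inequality } Consider the steps at which an arm $j$ has exactly $s$ samples. Along them $p(j)$ takes the values $0,1,2,\dots$ in turn, and $r\le s$ because every finished round contains a pull of $j$. A greedy step needs $p(j)<f(r)\le f(s)$, so at most $w(s)$ of these steps are greedy, and none if $s=0$.

Let $c=(\mu(i)+\mu(i^*))/2$. Call the pair $(i,s)$ \emph{bad} if $\hat\mu(i,s)\ge c$, and the pair $(i^*,s)$ \emph{bad} if $\hat\mu(i^*,s)\le c$. At a greedy pull of $i$, the estimate of $i$ is at least that of $i^*$, so one of the two arms forms a bad pair with its current sample size. Hence
\[
k_T(i)-h_T(i)\le\sum_{j\in\{i,i^*\}}\sum_{s\ge1}w(s)\,\mathbf 1\{(j,s)\text{ is bad}\}.
\]
By \eqref{eq:chernoff} with $\epsilon=\Delta(i)/2$, each pair is bad with probability at most $e^{-s/m}$. Taking expectations gives the first inequality.

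\medskip
\noindent{\bfseries Second inequality } An arm is forced at most once per round: once pulled, it has a smaller counter than any arm not yet pulled in that round. If $t\le w(s)$, then at steps $1,\dots,t$ all counters are at most $t-1<f(s)$. Forced pulls among these steps can then occur only in rounds $0,\dots,s-1$, so $h_t(i)\le s$. Therefore
\[
\sum_{s\ge1}w(s)e^{-s/m}
=\sum_{t=1}^T\;\sum_{s:\,w(s)\ge t}e^{-s/m}
\le\sum_{t=1}^T\;\sum_{s\ge h_t(i)}e^{-s/m}
=\frac{e^{1/m}}{e^{1/m}-1}\sum_{t=1}^Te^{-h_t(i)/m},
\]
and $e^{1/m}-1\ge1/m$ completes the proof of \eqref{eq:main}. Averaging \eqref{eq:main} over runs gives \eqref{eq:original}. \qed

\subsection*{Proof of Corollaries \ref{cor:const}, \ref{cor:lin} and \ref{cor:exp}}

Let $n=h_T(i)$. Since an arm is forced at most once per round, the $(s+1)$-th forced pull of $i$ lies in a round $r\ge s$. It is therefore immediately preceded by at least $f(s)$ steps without a pull of $i$. These stretches are disjoint, so on every run
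\begin{equation}\label{eq:forced}
\sum_{s=0}^{n-1}(f(s)+1)\le T.
\end{equation}
We combine this with the first inequality of \eqref{eq:main}, using $\sum_{s\ge1}e^{-xs}=1/(e^x-1)\le1/x$ for $x>0$.

\medskip
\noindent{\bfseries Constant sequence } Here \eqref{eq:forced} gives $(n-1)(\sqrt T+1)\le T-1$, so $n\le\sqrt T$. Also $\sum_{s\ge1}w(s)e^{-s/m}\le m\lceil\sqrt T\rceil$.

\medskip
\noindent{\bfseries Linear sequence } Here \eqref{eq:forced} gives $n(n+1)/2\le T$, so $n\le\sqrt{2T}$. Also
\[
\sum_{s\ge1}w(s)e^{-s/m}\le\sum_{s\ge1}se^{-s/m}=\Bigl(2\sinh\frac1{2m}\Bigr)^{-2}\le m^2.
\]

\noindent{\bfseries Exponential sequence } Here $f(s)+1\ge a^s$ for all $s\ge0$, so \eqref{eq:forced} gives $a^n\le T(a-1)+1$. Since $w(s)\le2a^s$,
\[
\sum_{s\ge1}w(s)e^{-s/m}\le2\sum_{s\ge1}e^{-s(1/m-\log a)}\le\frac{2m}{1-m\log a}.
\]
If $a=e^{1/\log T}$ and $\log T\ge\max\{2,2m\}$, then $m\log a\le1/2$ and $T(a-1)+1\le T(\sqrt e-1)+1\le T$. This gives the last claim. \qed

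\subsection*{Example for Remark \ref{rem:reading}}

Take $K=2$ and $f(r)=3$ for $r\ge1$. Arm $1$ always pays $1$ and arm $2$ is standard Gaussian, so we may take $\sigma=1$ and $m=8$. An arm whose counter reaches $3$ is pulled at once, so $k_T(2)\ge\lfloor T/4\rfloor$ on every run.

Let $n=\lceil8\log T\rceil$, with $T$ large enough that $4n\le T$. The vector $(\hat\mu(2,s))_{s\le T}$ has a positive density on $\mathbb R^T$. Thus, with positive probability, $\hat\mu(2,s)<1$ for $s<n$ and $\hat\mu(2,s)>1$ for $n\le s\le T$. On this event the first $n$ pulls of arm $2$ are forced and take place by time $4n$. From then on arm $2$ wins every greedy step and its counter never exceeds $1$, so it is not forced again. Hence $h_t(2)=n$ for $4n\le t\le T$, and
\[
h_T(2)+2me^{1/m}\sum_{t=1}^Te^{-h_t(2)/m}\le n+16e^{1/8}\bigl(4n+Te^{-n/8}\bigr)=O(\log T).
\]

\end{document}
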